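# The Cost of Sensor Addresses in One-bit Distributed Field Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $T$ bounded fields with a given concave modulus of continuity is to be estimated from $N$ noisy comparators. Each sensor sends one packet from an alphabet of size $K$. The packets arrive unordered, so any address must be carried inside the packet. Encoders may differ between sensors but use no common randomness. For all $N$, $T$, and $K\ge 2T$, with the worst case taken over the temporal dependence of noise and thresholds, the minimax mean squared error (MSE) is determined up to a factor depending only on the spatial dimension. The header and time-sharing scheme of Wang, Ishwar, and Saligrama attains it up to that factor. For Lipschitz-$\gamma$ fields on $[0,1]^d$, a small MSE $\varepsilon$ requires packets of $\log_2T+\frac d{2\gamma}\log_2\frac1\varepsilon-O(1)$ bits, however many sensors are deployed. This last bound needs only that the packets be independent, with laws that depend continuously on the field.

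## I. Introduction and Overview

We ask how many bits a sensor must spend on saying where and when its measurements were taken. The setting is that of Wang, Ishwar, and Saligrama [1]. Each of $N$ sensors in $[0,1]^d$ observes $T$ snapshots of a field in bounded noise of unknown law. It retains only the comparison of each observation with a random threshold, uniform on $[-c,c]$, and then sends one packet to a fusion center. We take a packet to be one of $K$ symbols and let the network deliver the packets in no particular order. Whatever the fusion center learns about the origin of a packet must therefore be read from the packet itself.

The scheme of [1] divides the region into $L$ cells, and the sensors of each cell into $M$ groups that take turns. A packet has a header of $\log_2(LM)$ bits and a payload of $T/M$ bits. For fields with modulus of continuity $\omega$, the MSE is at most $\omega^2(\sqrt d\,L^{-1/d})+LMc^2/N$. That paper asks how the MSE scales jointly with network size, block length, and rate. Its converse, a bound of order $1/N$ for unbiased estimates of constant fields, addresses only the first of these.

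The header looks like a natural place for improvement. It can be much longer than the payload, although the fusion center needs only aggregates. Moreover, the received symbol counts can hold about $(K-1)\log_2N$ bits when $N$ is large. Noiseless full-precision sensors can use this capacity to convey a field to any accuracy with $K=2$ (Section V-A).

We show that no such saving is available to the sensors of [1]. For $K\ge2T$, the bound of [1], optimized over the pairs $(L,M)$ whose header and payload fit into a packet, is minimax up to a factor depending only on $d$. The converse covers arbitrary sensor placements, sensor-specific encoders with private randomness, and biased estimators. It has two parts. First, resolving $L$ cells over $T$ snapshots requires $K=\Omega(LT)$, whatever the value of $N$. Second, under worst-case temporal dependence, a packet is worth only $O(\log(1+K/(LT)))$ payload bits.

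Later work on this sensing model [2], [3] treats a single snapshot with known sensor locations. Lower bounds for communication-constrained estimation, such as [4]–[7], let the decoder know who sent each message. Bounds of that kind count all $\log_2K$ bits as payload and vanish as $N\to\infty$. Unordered messages arise in type-based multiple access [8], anonymous detection [9], and the shuffle model of privacy [10], where the questions are different.

The closest converses we know are the following. Acharya and Sun [11, Theorem 2] prove an error floor for distribution estimation with short messages, when the data are iid and all users apply the same encoder. Gandikota et al. [12] determine the length of an unbiased, almost surely bounded vector quantizer up to an additive term logarithmic in the dimension. Here the packets may all have different laws, the estimator is unrestricted, and the additive logarithmic term is the quantity of interest.

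Section II sets up the problem and Section III states the results. Section IV describes the coding scheme and the ingredients of the converse. Section V discusses related problems and extensions, and Section VI concludes. The main proofs are in the appendices.

## II. Field Reconstruction from Unordered Packets

### A. Field Model

Let $G=[0,1]^d$ and $a>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$. The class $\mathcal S$ consists of all sequences $s=(s_1,\dots,s_T)$ of functions on $G$ such that
$$|s_t(x)|\le a,\qquad |s_t(x)-s_t(x')|\le\omega(\|x-x'\|),$$
where the norm is Euclidean. The choice $\omega\equiv0$ gives spatially constant fields. Concavity implies $\omega(kr)\le k\,\omega(r)$ for $k\ge1$.

### B. Sensor Observation Model

Sensor $i$ is located at $x_i$ and holds $\mathbf B_i=(B_{i1},\dots,B_{iT})$, where
$$B_{it}=\begin{cases}+1&\text{if } s_t(x_i)+Z_{it}>R_{it},\\-1&\text{otherwise.}\end{cases}$$
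The noise $Z_{it}$ has mean zero and satisfies $|Z_{it}|\le b$. The thresholds $R_{it}$ are uniform on $[-c,c]$, where $c=a+b$, and are independent of the noise. As in [1], both are independent across sensors and arbitrarily dependent across snapshots, and their joint laws may vary between sensors. An *environment* is a choice of $s\in\mathcal S$ and of these laws.

In every environment,
$$\mathbf B_1,\dots,\mathbf B_N\text{ are independent},\qquad \mathbb E B_{it}=s_t(x_i)/c.\tag{2.1}$$
Conversely, every law satisfying (2.1) arises in some environment. To see this, set the noise to zero and draw $\mathbf B_i$ first. Then draw $R_{it}$ uniformly from $[-c,s_t(x_i))$ if $B_{it}=1$, and from $[s_t(x_i),c]$ otherwise. Each $R_{it}$ is then uniform on $[-c,c]$.

### C. Transmission and Field Reconstruction

**Definition II.1** *(Code).* Let $K\ge2$. An $(N,T,K)$ code consists of locations $x_1,\dots,x_N$, an encoder for each sensor, and estimators $\widehat S_t(x)$. Encoder $i$ maps $\mathbf B_i$ to a packet $A_i\in\{1,\dots,K\}$, possibly using independent private randomness. The estimators are functions of the count vector
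$$\mathbf C=(C_1,\dots,C_K),\qquad C_u=\#\{i:A_i=u\}.$$

The fusion center knows all locations and encoders. One symbol may stand for silence, and variable-length packets of at most $k$ bits are covered by $K=2^{k+1}$.

### D. Performance Criterion

**Definition II.2** *(Minimax MSE).* The worst-case MSE of a code is
$$D=\sup_{\text{environments}}\ \max_t\ \sup_{x\in G}\ \mathbb E\big(\widehat S_t(x)-s_t(x)\big)^2 .$$
Its infimum over $(N,T,K)$ codes is denoted by $D^*(N,T,K)$.

## III. Main Results

### A. Minimax MSE with the Header Counted

Call $(L,M)$ *admissible* if $L=l^d$ for a positive integer $l$, $M\in\{1,\dots,T\}$, and
$$\log_2(LM)+\lceil T/M\rceil\le\log_2K .$$
An admissible pair exists exactly when $K\ge2T$. Define
$$\Psi(N,T,K)=\min\left\{a^2,\ \min_{(L,M)\text{ admissible}}\left[\omega^2\!\left(\frac{\sqrt d}{L^{1/d}}\right)+\frac{LMc^2}{N}\right]\right\}.$$

**Theorem III.1** *(Order-optimality of explicit headers).* There is a constant $\eta_d>0$, depending only on $d$, such that for all $N$, $T$, and $K\ge2T$,
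$$\eta_d\,\Psi(N,T,K)\le D^*(N,T,K)\le2\,\Psi(N,T,K).$$

*Proof.* See Section IV-A and Appendix A. ∎

The upper bound is that of [1], apart from rounding. The contribution here is the lower bound.

### B. Lower Bounds at a Given Spatial Resolution

For a positive integer $l$, put
$$\alpha_l=\min\Big\{a,\frac{\omega(1/l)}2\Big\},\qquad \lambda_l=\min\Big\{T,\ \log_2\Big(1+\frac K{l^dT}\Big)\Big\},\qquad v_l=\frac{c^2\,l^dT}{N\lambda_l}.$$

**Theorem III.2** *(An error floor for every network size).* Consider any sensing model in which, for each $s\in\mathcal S$, the packets $A_1,\dots,A_N\in\{1,\dots,K\}$ are independent, with laws that depend continuously on $s$ in the uniform norm. If $l^dT\ge64K$, then every estimator based on $\mathbf C$ satisfies
$$\sup_{s\in\mathcal S}\ \max_t\ \sup_{x\in G}\ \mathbb E\big(\widehat S_t(x)-s_t(x)\big)^2\ \ge\ \frac{\alpha_l^2}{50}.$$
In particular, $D^*(N,T,K)\ge\alpha_l^2/50$ for every such $l$ and every $N$.

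*Proof.* See Appendices B and C. ∎

**Theorem III.3** *(Effective payload).* In the model of Section II, for all $N$, $T$, $K$, and $l$,
$$D^*(N,T,K)\ge\frac1{8\pi e^5}\min\{\alpha_l^2,\ v_l\}.$$

*Proof.* See Appendix D. ∎

When $l=1$, both theorems hold with $a$ in place of $\alpha_1$.

**Corollary III.1** *(Lipschitz-$\gamma$ fields).* Let $\omega(r)=\Delta r^\gamma$ with $\Delta>0$ and $0<\gamma\le1$. For a target MSE $\varepsilon$, define the surplus packet length
$$\rho=\log_2K-\log_2T-\frac d{2\gamma}\log_2\frac1\varepsilon .$$
There is a constant $C$ such that the following hold for all $T$, $K$, and $\varepsilon\le1/C$.

1. If $\rho\le-C$, then $D^*(N,T,K)>\varepsilon$ for every $N$.
2. If $\rho\ge C$, the least $N$ with $D^*(N,T,K)\le\varepsilon$ is
$$\Theta\Big(\varepsilon^{-1-d/(2\gamma)}\max\{1,\ T/\rho\}\Big).$$

All constants depend only on $(a,b,\Delta,\gamma,d)$.

*Proof.* See Appendix A. ∎

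**Implications.** Every code behaves as though it had a header of $\log_2T+\frac d{2\gamma}\log_2\frac1\varepsilon$ bits, even if its packets contain nothing resembling an address. The long blocks used in [1] to amortize the header are therefore necessary. A total rate of $r$ bits per sensor per snapshot permits a small MSE $\varepsilon$ only if
$$rT-\log_2T\ge\frac d{2\gamma}\log_2\frac1\varepsilon-C .$$
If packet origins were known for free, one bit per sensor per block would reach any $\varepsilon$.

Theorem III.2 also limits what can be done in the range $K<2T$ omitted from Theorem III.1. There it gives $D^*\ge\alpha_{128}^2/50$, which is positive unless $\omega\equiv0$. Even for constant fields it gives $D^*\ge a^2/50$ when $K\le T/64$.

## IV. Coding Scheme and Ingredients of the Converse

### A. Coding and Field Reconstruction Scheme

We recall the scheme of [1] to verify the upper bound in Theorem III.1. If $\Psi=a^2$, use the zero estimator. Otherwise let $(L,M)$ attain $\Psi$. Then $LMc^2/N<a^2\le c^2$, so $N>LM$.

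Divide $G$ into $L$ congruent cubes, and place in each cube $M$ groups of at least $\lfloor N/(LM)\rfloor\ge N/(2LM)$ sensors. Partition the snapshots into $M$ sets of size at most $\lceil T/M\rceil$, one for each group. A sensor sends its cube, its group, and its bits for the assigned snapshots. Admissibility ensures that these fit into one packet.

The estimate of $s_t$ on a cube is $c$ times the average of the relevant bits. By (2.1), its bias is at most $\omega(\sqrt d\,L^{-1/d})$ in magnitude and its variance is at most $2LMc^2/N$. Hence $D^*\le2\Psi$.

### B. Test Fields

Fix $l$, and write $L=l^d$ and $n=LT$. Let $z_1,\dots,z_L$ be the centers of the cubes. For $\theta=(\theta_{mt})\in\mathbb R^n$, define
$$s_t^\theta(x)=\sum_{m=1}^L\theta_{mt}\,\phi_m(x),\qquad \phi_m(x)=\max\{0,\ 1-2l\|x-z_m\|_\infty\}.$$
Each $\phi_m$ vanishes outside the interior of its cube. Thus $|s^\theta_t|\le\|\theta\|_\infty$, and $s^\theta_t$ is $2l\|\theta\|_\infty$-Lipschitz. If $\|\theta\|_\infty\le\alpha_l$, then
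$$|s_t^\theta(x)-s_t^\theta(x')|\le\omega(1/l)\min\{1,\ l\|x-x'\|\}\le\omega(\|x-x'\|),$$
so $s^\theta\in\mathcal S$. When $l=1$ we may instead take $\phi_1\equiv1$ and allow $\|\theta\|_\infty\le a$.

Set $\widehat\theta_{mt}=\widehat S_t(z_m)$. Since $s_t^\theta(z_m)=\theta_{mt}$, any prior on environments with these fields gives
$$D\ge\frac1n\,\mathbb E\|\widehat\theta-\theta\|^2.\tag{4.1}$$

### C. Information in the Count Vector

Let $\mathbf p=(p_1,\dots,p_N)$ list the laws of $N$ independent packets. Theorem III.2 rests on the following fact, in which neither bound depends on $N$. Information is measured in nats.

**Proposition IV.1** *(A continuous summary of the packet laws).* For every $N$ and $K\ge2$ there is a continuous map $\mathbf p\mapsto\Phi(\mathbf p)\in\mathbb R^{3K}$ with the following property. If $\mathbf p$ is random, $\Phi(\mathbf p)$ is constant, and given $\mathbf p$ the packets are independent with laws $p_i$, then
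$$I(\mathbf p;\mathbf C)\le4K .$$

*Proof.* See Appendix B. ∎

The map records the mean of $\mathbf C$ and the edge strengths, in the sense of Benczúr and Karger [13], of a graph built from the covariance of $\mathbf C$. Gromov's waist theorem [14], [15] then supplies a large set of fields on which $\Phi$ is constant.

We also use three standard inequalities [16]. For $X\in\mathbb R^n$ and any estimate $\widehat X$ based on an observation $O$,
$$\frac1n\mathbb E\|\widehat X-X\|^2\ge\frac1{2\pi e}\exp\Big(\frac2n\,h(X\mid O)\Big).\tag{4.2}$$
An integer-valued vector $X$ with covariance $\Sigma$ satisfies
$$H(X)\le\tfrac12\ln\det\big(2\pi e(\Sigma+\tfrac1{12}\mathrm{Id})\big).\tag{4.3}$$
For independent $X_1,\dots,X_J\in\mathbb R^n$ with bounded, compactly supported densities, the entropy power inequality and the arithmetic–geometric mean inequality give
$$h\Big(\frac1J\sum_jX_j\Big)\ge\frac1J\sum_jh(X_j)-\frac n2\ln J.\tag{4.4}$$

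## V. Discussion of Related Problems and Extensions

### A. Counting Does Not Explain the Floor

Suppose that sensors observe the field exactly. Quantize the $LT$ values $s_t(z_m)$ to any desired precision, and list all resulting binary digits as $y_0,\dots,y_{q-1}$. Place $2^j$ sensors at the center associated with $y_j$, and let each of them transmit $y_j$.

The number of ones received is $\sum_j2^jy_j$, which determines every digit. Thus $K=2$ suffices for arbitrarily small error, and the continuity hypothesis of Theorem III.2 cannot be dropped.

Now add independent noise vectors that have densities on $\mathbb R^T$. Translation is continuous in $L^1$, so the packet laws become continuous in $s$ for all encoders. Theorem III.2 then applies, however weak the noise is and even if its law is known.

### B. Identically Distributed Packets

If all packets have the same law, $\mathbf C$ is multinomial and its mean determines its distribution. It is then enough to find two inputs with the same mean count vector, as in [11].

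For unequal laws, $\mathbf C$ is a Poisson multinomial vector [17], and its mean no longer determines its distribution. Its covariance alone has order $K^2$ free entries. Matching all of them by a dimension count would require $K=O(\sqrt{LT})$ and so account for only half of the header. Proposition IV.1 avoids this loss.

### C. Unquantized Sensors and Fixed Threshold Laws

Suppose that $b>0$ and that encoders see the real values $Y_{it}=s_t(x_i)+Z_{it}$. Put $c'=b/2$ and $a'=\min\{a,b/2\}$. Given any environment of Section II with parameters $(a',c')$, set $Y_{it}=c'B_{it}$. By (2.1), the resulting noise is independent across sensors, has mean zero, and is bounded by $c'+a'\le b$.

The lower bounds on $D^*$ in Theorems III.1–III.3 therefore hold for unquantized sensors, with $(a',c')$ in place of $(a,c)$. In Theorem III.1 this costs at most a factor $(b/2c)^2$. When $b$ is comparable to $a$, unlimited converter resolution improves the minimax MSE by at most a constant factor.

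The same lower bounds hold for comparators whose threshold law is fixed and known, because such thresholds are a form of private randomness.

## VI. Concluding Remarks

For unordered packets with $K\ge2T$ and no common randomness, explicit addressing with time sharing is minimax up to a factor depending only on $d$. We have not tried to optimize that factor.

Two questions remain open. The proof of Theorem III.3 uses dependence across snapshots, so the effective payload under independent snapshots is not determined here, although the floor still applies. Also, the difficult fields in Theorem III.2 depend on the code, so that theorem does not cover a random code whose seed is hidden from the environment.

## Appendix A: Proofs of Theorem III.1 and Corollary III.1

We deduce the lower bound from Theorems III.2 and III.3. Let $l_0\ge1$ be the largest integer with $2l_0^dT\le K$. For $l\le l_0$, put
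$$y=\frac K{l^dT}\ge2,\qquad j=\min\{T,\lfloor\log_2y\rfloor\},\qquad M=\lceil T/j\rceil .$$
Then $M\le T$, $\lceil T/M\rceil\le j$, and $l^dM2^j\le K$, so $(l^d,M)$ is admissible. Since $\log_2(1+y)\le3\lfloor\log_2y\rfloor$, we have $M\le2T/j\le6T/\lambda_l$. Therefore
$$\Psi\le\min\{a^2,\ d\,\omega^2(1/l)+6v_l\}\le4d\,\alpha_l^2+6v_l\qquad(l\le l_0).\tag{A.1}$$

Suppose first that $v_l\le\alpha_l^2$ for all $l\le l_0$. Then $\Psi\le(4d+6)\alpha_{l_0}^2$. Maximality of $l_0$ gives $K<2(2l_0)^dT$, so Theorem III.2 applies at $l=256\,l_0$. As $\alpha_{256l_0}\ge\alpha_{l_0}/256$,
$$D^*\ge\frac{\Psi}{50\cdot256^2\,(4d+6)}.$$

Otherwise, let $l\le l_0$ be the least integer with $v_l>\alpha_l^2$. By (A.1), $\Psi\le(4d+6)v_l$. If $l=1$, Theorem III.3 with $a$ in place of $\alpha_1$ gives
$$8\pi e^5D^*\ge\min\{a^2,v_1\}\ge\frac{\Psi}{4d+6}.$$
If $l\ge2$, then $l^d\le2^d(l-1)^d$, and concavity of $y\mapsto\log_2(1+y)$ gives $\lambda_l\ge2^{-d}\lambda_{l-1}$. Hence $v_l\le4^dv_{l-1}$. Since $v_{l-1}\le\alpha_{l-1}^2$, Theorem III.3 at $l-1$ gives
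$$8\pi e^5D^*\ge v_{l-1}\ge\frac{\Psi}{4^d(4d+6)}.$$
This proves Theorem III.1.

For the corollary, let $l_-=\lfloor c_1\varepsilon^{-1/(2\gamma)}\rfloor$ and $l_+=\lceil c_2\varepsilon^{-1/(2\gamma)}\rceil$. Choose $c_1$ small and $c_2$ large so that, for all sufficiently small $\varepsilon$,
$$l_-\ge1,\qquad \alpha_{l_-}^2>8\pi e^5\varepsilon,\qquad d\,\omega^2(1/l_+)\le\varepsilon/4 .$$
For both choices of $l$, $\log_2(K/(l^dT))=\rho+O(1)$.

If $\rho\le-C$ with $C$ large, Theorem III.2 applies at $l_-$ and proves the first claim. If $\rho\ge C$, then $l_+\le l_0$ and $\lambda_{l_\pm}=\Theta(\min\{T,\rho\})$. By Theorem III.3, $D^*\le\varepsilon$ forces $v_{l_-}\le8\pi e^5\varepsilon$. By (A.1) and $D^*\le2\Psi$, the condition $v_{l_+}\le\varepsilon/24$ suffices. Solving each condition for $N$ proves the second claim. ∎

## Appendix B: Proof of Proposition IV.1

Given $\mathbf p$, the count vector has mean $\mu=\sum_ip_i$ and covariance $\Sigma=\sum_i\Sigma_i$, where $\Sigma_i=\operatorname{diag}(p_i)-p_ip_i^{\mathsf T}$.

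Fourier estimates for such vectors were developed in [17]. We need a version whose constant is only exponential in $K$.

**Lemma B.1.** For every $z\in\mathbb Z^K$,
$$\mathbb P(\mathbf C=z\mid\mathbf p)\le(2\pi e)^{K/2}\det(\mathrm{Id}+\Sigma)^{-1/2}.$$

*Proof.* For $\xi\in[-\frac12,\frac12]^K$, let $\chi_i(\xi)=\sum_up_{iu}e^{2\pi\mathrm i\xi_u}$ and $y_u=|\xi_u|$. We have
$$|\sin\pi(\xi_u-\xi_v)|\ge2\operatorname{dist}(\xi_u-\xi_v,\mathbb Z)\ge2|y_u-y_v| .$$
Summing over ordered pairs,
$$|\chi_i(\xi)|^2=1-2\sum_{u,v}p_{iu}p_{iv}\sin^2\pi(\xi_u-\xi_v)\le1-8\sum_{u,v}p_{iu}p_{iv}(y_u-y_v)^2=1-16\,y^{\mathsf T}\Sigma_iy .$$
Thus $\prod_i|\chi_i(\xi)|\le e^{-8y^{\mathsf T}\Sigma y}$. The map $\xi\mapsto y$ is $2^K$-to-one almost everywhere, and $2\|y\|^2\le K/2$. Fourier inversion gives
$$\mathbb P(\mathbf C=z\mid\mathbf p)\le2^K\int_{[0,1/2]^K}e^{-8y^{\mathsf T}\Sigma y}\,dy\le2^Ke^{K/2}\int_{\mathbb R^K}e^{-2y^{\mathsf T}(\mathrm{Id}+\Sigma)y}\,dy .$$
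The last integral equals $(\pi/2)^{K/2}\det(\mathrm{Id}+\Sigma)^{-1/2}$. ∎

Next consider a complete graph on $K$ vertices with positive edge weights $w_{uv}$. For a set $S$ of at least two vertices, let $\kappa(S)$ be the minimum weight of a cut of the subgraph induced by $S$. The *strength* of the edge $uv$ is
$$\sigma_{uv}=\max_{S\ni u,v}\kappa(S).$$
With $\mathcal T$ ranging over spanning trees, define
$$\tau(w)=\sum_{\mathcal T}\prod_{uv\in\mathcal T}w_{uv},\qquad \Pi(\sigma)=\max_{\mathcal T}\prod_{uv\in\mathcal T}\sigma_{uv}.$$
Both equal $1$ on a single vertex. Contraction of vertices adds parallel weights and discards loops.

In the next lemma, parts (a) and (b) are from [13], and the estimate (B.1) used for (c) is a weighted form of a bound in [18]. We include the proofs.

**Lemma B.2.**

(a) The vector $\sigma$ is continuous in $w$, and its entries take at most $K-1$ distinct values.

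(b) $\sum_{u<v}w_{uv}/\sigma_{uv}\le K-1$.

(c) $\tau(w)\ge2^{-(K-1)}\,\Pi(\sigma)$.

*Proof.* (a) Each $\sigma_{uv}$ is a finite maximum of finite minima of linear functions, so it is continuous. If $S$ and $S'$ intersect, every cut of $S\cup S'$ splits $S$ or $S'$. Hence $\kappa(S\cup S')\ge\min\{\kappa(S),\kappa(S')\}$.

It follows that, for each $\beta$, the relation "$u=v$ or $\sigma_{uv}\ge\beta$" is an equivalence relation. Its number of classes lies between $1$ and $K$ and strictly increases whenever $\beta$ passes a value of $\sigma$. There are therefore at most $K-1$ such values.

(b) Use induction on $K$. Take a minimum cut of the whole graph, with sides $S,S'$ and weight $\beta$. Every crossing edge has strength at least $\beta$, so these edges contribute at most $1$. Strengths in the whole graph are at least those in an induced subgraph. The remaining edges therefore contribute at most $(|S|-1)+(|S'|-1)$.

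(c) We first show that a graph on $r$ vertices in which every cut has weight at least $\beta$ satisfies
$$\tau\ge(\beta/2)^{r-1}.\tag{B.1}$$
Counting each tree once for each of its edges gives
$$(r-1)\,\tau(w)=\sum_{u<v}w_{uv}\,\tau(w/uv),$$
where $w/uv$ denotes contraction of $uv$. Every vertex has weighted degree at least $\beta$, so the total edge weight is at least $r\beta/2$. Contraction preserves the cut condition, and (B.1) follows by induction on $r$.

Now choose $S$ maximizing $\kappa(S)$, and put $\beta=\kappa(S)=\max\sigma_{uv}$. Let $w'$ be obtained by contracting $S$, and let $\sigma'$ be its strength vector. Combining spanning trees of $S$ with spanning trees of the contracted graph gives
$$\tau(w)\ge(\beta/2)^{|S|-1}\,\tau(w').$$

The strength of an edge not contained in $S$ does not decrease under contraction. Indeed, any cut of the image of a vertex set pulls back to a cut of that set with no greater weight. Furthermore, every spanning tree of the original graph has $K-|S|$ edges whose images form a spanning tree of the contracted graph. Its other $|S|-1$ edges have strength at most $\beta$. Hence
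$$\Pi(\sigma)\le\beta^{|S|-1}\,\Pi(\sigma').$$
The last two displays prove (c) by induction on $K$. ∎

*Construction of $\Phi$.* Give the complete graph on the packet alphabet the weights
$$w_{uv}=\frac1K+\sum_ip_{iu}p_{iv}.$$
Its Laplacian is $\Sigma+\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^{\mathsf T}$, and $\Sigma\mathbf 1=0$. The matrix-tree theorem therefore gives
$$\det(\mathrm{Id}+\Sigma)=K\,\tau(w).\tag{B.2}$$
For random $\mathbf p$, the same argument gives $\det(\mathrm{Id}+\mathbb E\Sigma)=K\tau(\mathbb Ew)$.

By Lemma B.2(a), all strength vectors lie in a finite union of linear subspaces of dimension at most $K-1$. Their differences lie in a finite union of subspaces of dimension at most $2K-2$. A generic linear map $\Lambda$ into $\mathbb R^{2K}$ is injective on each of the latter subspaces, and is hence injective on strength vectors. Define
$$\Phi(\mathbf p)=(\mu,\Lambda\sigma)\in\mathbb R^{3K}.$$
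This map is continuous and determines both $\mu$ and $\sigma$.

*The information bound.* Suppose $\Phi(\mathbf p)$ is constant, so that $\mu$ and $\sigma$ are constant. The unconditional covariance of $\mathbf C$ is then $\mathbb E\Sigma$. For fixed $\sigma$, the inequality in Lemma B.2(b) is linear in $w$, so it also holds for $\bar w=\mathbb Ew$. Consequently,
$$\tau(\bar w)\le\Pi(\sigma)\sum_{\mathcal T}\prod_{uv\in\mathcal T}\frac{\bar w_{uv}}{\sigma_{uv}}\le\frac{\Pi(\sigma)}{(K-1)!}\Big(\sum_{u<v}\frac{\bar w_{uv}}{\sigma_{uv}}\Big)^{K-1}\le e^{K}\,\Pi(\sigma).$$
By (4.3),
$$H(\mathbf C)\le\tfrac K2\ln(2\pi e)+\tfrac12\ln\big(Ke^K\Pi(\sigma)\big).$$
By Lemma B.1, (B.2), and Lemma B.2(c),
$$H(\mathbf C\mid\mathbf p)\ge-\tfrac K2\ln(2\pi e)+\tfrac12\ln\big(K2^{-K}\Pi(\sigma)\big).$$
The difference is at most $K\ln(2\pi e)+\frac K2\ln(2e)<4K$. ∎

## Appendix C: Proof of Theorem III.2

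We use the following published result.

**Gaussian waist theorem** (Gromov [14]; see also Klartag [15]). *Let $1\le k\le n$, let $f:\mathbb R^n\to\mathbb R^k$ be continuous, and let $g_n$ and $g_k$ be standard Gaussian vectors in $\mathbb R^n$ and $\mathbb R^k$. There is $y\in\mathbb R^k$ such that, for all $r>0$,*
$$\mathbb P\big(\operatorname{dist}(g_n,f^{-1}(y))\le r\big)\ge\mathbb P(\|g_k\|\le r).$$

We may assume $\alpha_l>0$. Let $n=l^dT\ge64K$. For $\zeta\in[-1,1]^n$, let $\mathbf p(\zeta)$ be the packet laws under the test field with $\theta=\alpha_l\zeta$. The map $\zeta\mapsto\Phi(\mathbf p(\zeta))$ is continuous.

Let $\psi:\mathbb R^n\to[-1,1]^n$ apply $x\mapsto\operatorname{erf}(x/\sqrt2)$ to each coordinate. This map is $1$-Lipschitz and carries the Gaussian law to the uniform law. Apply the waist theorem to $\Phi\circ\mathbf p\circ\psi$ with $k=3K$ and $r=\sqrt{6K}$. By Markov's inequality, $\mathbb P(\|g_k\|\le r)\ge1/2$.

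We obtain a nonempty compact set $F\subset[-1,1]^n$ on which $\Phi\circ\mathbf p$ is constant, and for which
$$E=\{\zeta\in[-1,1]^n:\operatorname{dist}(\zeta,F)\le\sqrt{6K}\}$$
has volume at least $2^{n-1}$.

Draw $U$ uniformly from $E$. Let $V$ be the point of $F$ nearest to $U$, with ties broken lexicographically, and use the test field with $\theta=\alpha_lV$. By data processing and Proposition IV.1, $I(U;\mathbf C)\le4K$. Hence
$$h(U\mid\mathbf C)\ge(n-1)\ln2-4K .$$
Applying (4.2) to $\widehat V=\widehat\theta/\alpha_l$ gives
$$\Big(\frac1n\mathbb E\|\widehat V-U\|^2\Big)^{1/2}\ge\frac{2^{1-1/n}e^{-4K/n}}{\sqrt{2\pi e}}\ge\frac{2^{63/64}e^{-1/16}}{\sqrt{2\pi e}}>0.449 .$$
On the other hand, $\|U-V\|/\sqrt n\le\sqrt{6/64}<0.307$. Minkowski's inequality yields
$$\frac1n\mathbb E\|\widehat\theta-\theta\|^2\ge(0.142)^2\alpha_l^2>\frac{\alpha_l^2}{50},$$
and the first assertion follows as in (4.1).

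For the model of Section II, fix any permitted law of noise and thresholds, and use the same realizations for two fields $s$ and $s'$. The two versions of $B_{it}$ differ with probability at most $|s_t(x_i)-s_t'(x_i)|/(2c)$. The packet laws are therefore continuous in $s$ for every code, which proves the bound on $D^*$. ∎

## Appendix D: Proof of Theorem III.3

We write the field as an average of independent components, each seen by a small random class of sensors. The counts from one class have too little entropy to reveal its component. The entropy power inequality then transfers this uncertainty to the average.

The use of that inequality in distributed estimation converses goes back to Oohama [19]. The random classes were suggested by Maurey's empirical method for polytopes with few vertices, a setting in which the factor $\log(1+K/n)$ also appears [20].

*The prior.* Assume $\alpha_l>0$, let $n=l^dT$, and set
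$$J=\Big\lceil\frac{c^2}{\min\{\alpha_l^2,v_l\}}\Big\rceil .$$
Since $\alpha_l\le c$,
$$J\le\frac{2c^2}{\min\{\alpha_l^2,v_l\}},\qquad \frac c{\sqrt J}\le\alpha_l,\qquad \frac{N\lambda_l}J\le n.\tag{D.1}$$

Let $U_1,\dots,U_J$ be independent and uniform on $[-1,1]^n$, with average $\bar U$. Round each coordinate of $-\bar U$ toward zero to a multiple of $J^{-1/2}$, and call the result $U_0\in[-1,1]^n$. Put
$$\theta=\frac c2\,(U_0+\bar U).$$
Then $\|\theta\|_\infty\le c/(2\sqrt J)\le\alpha_l$, so $s^\theta\in\mathcal S$.

Give each sensor an independent label $\Gamma_i$, equal to $0$ with probability $1/2$ and to each of $1,\dots,J$ with probability $1/(2J)$. Given the labels and the vectors $U_j$, let the $B_{it}$ be independent signs with means $s_t^{U_{\Gamma_i}}(x_i)\in[-1,1]$.

Conditionally on $U_1,\dots,U_J$ alone, the vectors $\mathbf B_i$ are independent. By linearity, $B_{it}$ has conditional mean $s_t^\theta(x_i)/c$. Thus (2.1) holds, and we have defined a prior on environments.

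Let $\mathbf C^{(j)}$ count the packets of sensors with label $j$, and let $O=(\Gamma,\mathbf C^{(1)},\dots,\mathbf C^{(J)})$. We bound the error of an estimator that is given $(O,U_0,\mathbf C^{(0)})$, from which $\mathbf C$ can be computed.

*Information from one class.* Fix $j\ge1$. The expected size of class $j$ is $N/(2J)$, and each member holds $T$ bits. Therefore
$$I(U_j;\mathbf C^{(j)}\mid\Gamma)\le\frac N{2J}\,T\ln2 .$$
For a second bound, compare the law of $\mathbf C^{(j)}$ with the product of $K$ geometric laws $(1-q)q^k$, $k\ge0$, where $q=n/(n+K)$. Nonnegativity of relative entropy gives
$$H(\mathbf C^{(j)})\le K\ln\Big(1+\frac nK\Big)+\frac N{2J}\ln\Big(1+\frac Kn\Big)\le n+\frac N{2J}\ln\Big(1+\frac Kn\Big).$$
Taking the better of the two bounds and using (D.1),
$$I(U_j;\mathbf C^{(j)}\mid\Gamma)\le n+\frac{N\lambda_l}{2J}\ln2\le n+\frac n2\ln2.\tag{D.2}$$

*Combining the classes.* Given $\Gamma$, the pairs $(U_j,\mathbf C^{(j)})$, $j\ge1$, are independent. Hence $U_1,\dots,U_J$ are conditionally independent given $O$. Their conditional densities are bounded because $O$ takes finitely many values. By (D.2),
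$$h(U_j\mid O)=n\ln2-I(U_j;\mathbf C^{(j)}\mid\Gamma)\ge n\ln2-n-\frac n2\ln2 .$$
Applying (4.4) for each value of $O$ and averaging,
$$h(\bar U\mid O)\ge n\ln2-n-\frac n2\ln(2J).\tag{D.3}$$

*The rounding class.* Each coordinate of $\sqrt J\,U_0$ is an integer with second moment at most $1/3$. By (4.3),
$$H(U_0)\le\frac n2\ln\Big(2\pi e\cdot\frac5{12}\Big)<n .$$
Given $(O,U_0)$, the counts $\mathbf C^{(0)}$ are independent of $\bar U$. Together with (D.3), this gives
$$\begin{aligned}h\big(\theta/c\mid O,U_0,\mathbf C^{(0)}\big)&=h(\bar U\mid O,U_0)-n\ln2\\&\ge h(\bar U\mid O)-H(U_0)-n\ln2\\&\ge-2n-\frac n2\ln(2J).\end{aligned}$$
Finally, (4.1), (4.2), and (D.1) yield
$$D\ge\frac{c^2}{4\pi e^5J}\ge\frac{\min\{\alpha_l^2,v_l\}}{8\pi e^5}.$$
This holds for every code, which proves the theorem. ∎
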